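# Tight Limits on Truthful Equilibrium Seeking in Multi-Population Aggregative Games with Application to Electric Vehicle Charging

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper determines how far the $\epsilon$-Nash guarantee for multi-population aggregative games with coupling constraints extends when agents exploit their influence on the control vector. There are $N$ agents in $L$ equal populations of at least two agents, and each population pays according to one common incentive signal. We assume bounded strategy sets of fixed dimension $n\ge2$, bounded strongly convex costs, a positive definite price matrix, and a uniform Slater margin. Suppose that no agent may gain more than a small $\epsilon$ by misreporting. We prove that the least worst-case mean-square distance to the equilibrium has order $\min\{1/(N\sqrt\epsilon),1/L\}$ if schedules are binding, and $\min\{1/(N\epsilon),1/L\}$ if they are not. The lower bound covers all such coordination rules, including randomized ones, and already holds for electric vehicles with two charging slots. A consensus-based algorithm attains the first term. Pricing each population from the data of the others attains the second. Hence gain and error can simultaneously have order $\min\{N^{-2/3},1/L\}$ and $\min\{N^{-1/2},1/L\}$ in the two cases, and no smaller order.

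## I. Introduction

Electric Vehicles (EVs) that share a transmission line are often served by different charging platforms. Each platform broadcasts a price to its users, observes their planned demand, and revises the price together with the other platforms. The final price is thus computed from the answers of those who pay it, and it matters whether they have a reason to answer honestly.

Ghavami et al. [1] model this setting as a multi-population aggregative game with a coupling constraint. Building on [2], they let Population Coordinators (PCs) seek an aggregate term and a control vector by consensus. They conclude that the limit is an $\epsilon$-Nash equilibrium with $\epsilon=O(1/N)$. In their definition, the control vector stays frozen while an agent deviates. An agent that deviates during the iterations, however, also moves this vector.

Price manipulation is a classical subject. Roberts and Postlewaite [3] showed that its benefit vanishes in large economies under a continuity condition on equilibrium prices, and need not vanish otherwise. Later positive results use strongly monotone demand [4], independently drawn reports [5], or uncertain supply [6]. Trade-offs between incentives and efficiency have been quantified for double auctions [7] and for exchange with interdependent values [8]. Manipulation of dual decomposition can be removed by agent-specific taxes [9], which are unavailable when a population shares one signal.

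For common prices and arbitrary cost profiles, the closest results come from differential privacy. With a fixed number of constraints, the approximately truthful dual decomposition of Hsu et al. [10] loses $\tilde O(1/(N\epsilon))$ welfare per agent at privacy level $\epsilon$, without needing strong convexity. Its bound on the gain is at least of order $\epsilon$, so the two guarantees balance at about $N^{-1/2}$ at best. Privacy has also been applied to EV charging [11], and it yields $\tilde O(N^{-1/3})$-truthful mediators for multidimensional aggregative games with finitely many actions [12]. We are not aware of a matching lower bound for common prices, or of a result on the role of the number of coordinators.

Under Assumption 1 below, the contributions of this paper are as follows.

- A lower bound on the error of every $\epsilon$-truthful rule with one signal per population. It implies that the fixed points sought in [1] can be manipulated for a gain independent of $N$. With non-binding schedules, restoring $\epsilon=O(1/N)$ forces an error of order $1/L$, however large $N$ is.
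- Matching upper bounds for fixed $n$. In particular, with binding schedules and large $N$, a consensus-based algorithm has a feasible limit with gain and error $O(N^{-2/3})$, which is below the $N^{-1/2}$ level of the privacy approach.
- For EVs and large $L$, a deterministic rule with error $O(1/L)$ that is exactly truthful and respects the line constraints.

The lower bound uses a rectangle of reports, a device familiar from impossibility proofs for Groves mechanisms [13]. The new step is Lemma 2. It shows that $m$ agents who share a signal act, up to a controlled error, like a single truthful agent.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\mathbb B(s,r)$ is the closed ball with center $s$ and radius $r$. $\mathrm N_{\mathcal C}(s)$ is the normal cone of $\mathcal C$ at $s$, which is empty if $s\notin\mathcal C$. $\mathbf 1$ is the vector of ones, and inequalities between vectors are componentwise.

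## II. Multi-Population Aggregative Game with Manipulable Signals

### A. Game Setup

There are $L$ populations $\mathcal N_1,\dots,\mathcal N_L$ of $N/L\ge2$ agents each. Agent $i$ has a private *type* $\theta_i=(f_i,\mathcal X_i)$ and chooses a schedule $x_i\in\mathcal X_i\subset\mathbb R^n$. The coupling constraint is
$$\sigma(x):=\frac1N\sum_i x_i\in\mathcal C .$$
PC $l$ broadcasts a signal $v_l$. The cost of agent $i\in\mathcal N_l$ is
$$J_i(u,v_l):=f_i(u)+v_l^Tu,\tag{1}$$
where $f_i=+\infty$ outside $\mathcal X_i$, and its best response is $x_i^*(v_l):=\arg\min_uJ_i(u,v_l)$. In [1], the signal is $C\sigma+K\lambda$ with a price matrix $C$, an invertible gain $K$, and a control vector $\lambda$. Choosing $\lambda$ is therefore the same as choosing the signal.

**Assumption 1.** The matrix $C\succ0$, the closed convex set $\mathcal C$, and constants $R,F,\rho>0$ are public. For every type, $\mathcal X_i\subset\mathbb B(0,R)$ is nonempty, compact, and convex, and $f_i:\mathcal X_i\to[0,F]$ is continuous and 1-strongly convex. The true profile $\theta=(\theta_i)_i$ is *admissible*, meaning that $\mathbb B(\sigma(x^\circ),\rho)\subset\mathcal C$ for some $x^\circ\in\prod_i\mathcal X_i$.

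The modulus 1 is a choice of monetary unit. It makes the best responses non-expansive, as required in [1].

The *equilibrium* $\hat x$ is the unique minimizer of
$$\Psi(x):=\frac1N\sum_if_i(x_i)+\frac12\sigma(x)^TC\sigma(x)$$
subject to $\sigma(x)\in\mathcal C$. Equivalently, with $\hat\sigma=\sigma(\hat x)$, there is an *equilibrium signal* $\hat v$ such that
$$\hat x_i=x_i^*(\hat v)\ \text{ for all }i,\qquad \hat v-C\hat\sigma\in\mathrm N_{\mathcal C}(\hat\sigma).\tag{2}$$

A *rule* maps each reported profile $\theta$ to possibly random schedules $x_i\in\mathcal X_i$ and signals $v_1,\dots,v_L$ with finite means. We write $\mathbb E_\theta$ for the corresponding expectation. No restriction is placed on communication or computation. Every convergent protocol defines a rule through its limit, and an agent misreports by running the protocol as if it had another type.

**Definition 1.** Let $\theta$ range over admissible profiles, $i\in\mathcal N_l$ over all agents, and $\theta'$ over profiles that differ from $\theta$ at most in the type of $i$. Let $J_i$ be the cost of the true type $\theta_i$. A rule is *$\epsilon$-truthful with binding schedules* if always
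$$\mathbb E_\theta J_i(x_i,v_l)\le\mathbb E_\theta\min_uJ_i(u,v_l)+\epsilon,\tag{3}$$
$$\mathbb E_\theta J_i(x_i,v_l)\le\mathbb E_{\theta'}J_i(x_i,v_l)+\epsilon.\tag{4}$$
It is *$\epsilon$-truthful with non-binding schedules* if always
$$\mathbb E_\theta J_i(x_i,v_l)\le\mathbb E_{\theta'}\min_uJ_i(u,v_l)+\epsilon.\tag{5}$$
Its *error* is
$$\Delta:=\sup_{\theta\text{ admissible}}\frac1N\sum_i\mathbb E_\theta\|x_i-\hat x_i\|^2 .$$

Condition (3) is the no-deviation condition of [1], up to a factor 2 and a term $O(N^{-2})$, as shown in Appendix II. Condition (4) lets the agent move the signal, provided that it follows the schedule it then receives. Under (5), it may also change its schedule afterwards. Condition (5) implies (3) and (4). Throughout, we set $\nu=1/2$ for binding schedules and $\nu=1$ for non-binding schedules.

### B. Consensus-Based Equilibrium Seeking with a Leaky Signal

For $0\le r\le\rho/2$, define the tightened constraint set $\mathcal C_r:=\{s:\mathbb B(s,r)\subset\mathcal C\}$. Let
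$$\bar F:=F+\tfrac12\|C\|R^2,\qquad V:=\|C\|R+2\bar F/\rho .$$

**Lemma 1.** For an admissible profile, the game with constraint set $\mathcal C_r$ has an equilibrium $\hat x^r$ and an equilibrium signal $\hat v^r$ with
$$\|\hat v^r\|\le V,\qquad\Psi(\hat x^r)\le\Psi(\hat x)+r\bar F/\rho .$$
Moreover, every $x$ with $\sigma(x)\in\mathcal C$ satisfies
$$\frac1N\sum_i\|x_i-\hat x_i\|^2\le2\big(\Psi(x)-\Psi(\hat x)\big).\tag{6}$$

The proof is in Appendix I. Write $\hat\sigma^r:=\sigma(\hat x^r)$ and define
$$\mathcal A_l(v):=\frac LN\sum_{i\in\mathcal N_l}x_i^*(v),\qquad \phi_l(v):=-\frac LN\sum_{i\in\mathcal N_l}\min_uJ_i(u,v),$$
$$D_r(v):=\frac1L\sum_l\phi_l(v)+\max_{s\in\mathcal C_r}\Big(v^Ts-\frac12s^TCs\Big).\tag{7}$$
Let $s_r(v)$ be the maximizer in (7), and let $\mathcal A:=\frac1L\sum_l\mathcal A_l$. The functions $\phi_l$ and $D_r$ are convex, with $\nabla\phi_l=-\mathcal A_l$ and $\nabla D_r=s_r-\mathcal A$. The mappings $\mathcal A_l$ and $s_r$ are Lipschitz with constants $1$ and $\|C^{-1}\|$. By (2), the minimizers of $D_r$ are exactly the equilibrium signals for $\mathcal C_r$.

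Algorithm 1 keeps the two layers and the form of the consensus update in [1]. It adds a leak $\tau$, which limits the influence of one agent. The leak is the familiar regularization of the dual variable [14], used here for incentives.

> **Algorithm 1** Consensus-based seeking with a leaky signal
>
> **Initialization:** Choose $0<\tau\le\rho/(2V)$ and any $v_l^1\in\mathbb R^n$. Set $r=\tau V$ and $\eta=(1+\|C^{-1}\|+\tau)^{-1}$.
>
> **Iteration $k$:**
> - Each PC $l$ broadcasts $v_l^k$.
> - Each agent submits a schedule in $\mathbb B(0,R)$. An honest agent submits $x_i^*(v_l^k)$.
> - Each PC $l$ computes the mean submission $\sigma_l^k$ of its population and, with weights $w_{l,l'}^k$ and step size $\alpha_k$, sets
> $$v_l^{k+1}=(1-\alpha_k)\sum_{l'}w_{l,l'}^kv_{l'}^k+\alpha_k\Big[v_l^k+\eta\big(\sigma_l^k-s_r(v_l^k)-\tau v_l^k\big)\Big].\tag{8}$$

## III. Lower Bound Analysis

In this section, we first describe a family of charging games. We then pass from individual deviations to group deviations and apply the result to two groups.

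Let $n\ge2$, $C=aI$ with $a>0$, and $\mathcal C=\{\sigma:\sigma\le(1,2,\dots,2)^T\}$. The EVs charge only in the first two slots, so we omit the other coordinates. Each EV has the feasible set $\{(1+z,1-z):|z|\le1\}$ and a parameter $t\in[-2,2]$, with
$$f(x)=\tfrac12\|x\|^2+(2-t)x^1+(2+t)x^2=5+z^2-2tz .\tag{9}$$
If $N$ is odd, one designated EV of population $L$ instead has the feasible set $\{(1,1)\}$. We call the resulting profiles the *test family*. For $n=2$, they are instances of the charging model of [1]. The aggregate $(1/2,3/2)$ is always attainable, so Assumption 1 holds with $R=2$, $F=10$, and $\rho=1/2$.

Write the signal of population 1 as $v_1=(h+\pi,h-\pi)$. The cost of an EV in this population is $5-2U(t,z)$, where
$$U(t,z):=tz-\tfrac12z^2-\pi z-h .$$
The term $h$ acts as a common fee or rebate that does not affect best responses. A rule may use it to compensate EVs for their effect on $\pi$. It is therefore not enough to show that one EV can move $\pi$.

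The maximizer $z(t)$ of $U(t,\cdot)$ is the projection of $t-\pi$ onto $[-1,1]$. It is non-decreasing and 1-Lipschitz in $t$. Define
$$G_\theta(t):=\mathbb E_\theta\max_{|z|\le1}U(t,z).$$
This function is convex, and its derivative $\dot G_\theta(t)=\mathbb E_\theta z(t)$ is 1-Lipschitz. Since $U(t,\cdot)$ is 1-strongly concave, (3) implies that an EV $i\in\mathcal N_1$ with parameter $t$, other than the designated one, satisfies
$$\mathbb E_\theta U(t,z_i)\ge G_\theta(t)-\epsilon/2,\qquad\mathbb E_\theta\big(z_i-z(t)\big)^2\le\epsilon .\tag{10}$$

**Lemma 2.** Let a rule be $\epsilon$-truthful on the test family. Let $\theta'$ arise from $\theta$ by changing the parameter of $m$ non-designated EVs of population 1 from $t$ to $t'$, and let $d=|t'-t|$. Then
$$G_{\theta'}(t')\ge G_\theta(t)+(t'-t)\dot G_\theta(t)-\kappa,\tag{11}$$
where $\kappa=m(2\epsilon+d^2)$ for binding schedules and $\kappa=2m\epsilon$ for non-binding schedules.

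*Proof:* Change the parameters one at a time, obtaining profiles $\theta=\theta^0,\dots,\theta^m=\theta'$. Write $G_j$ and $\mathbb E_j$ for the quantities at $\theta^j$. Let $i$ be the EV changed at step $j$. At the true profile $\theta^j$, it has parameter $t'$ and can induce $\theta^{j-1}$ by reporting $t$.

For non-binding schedules, (5) gives
$$G_j(t')\ge\mathbb E_jU(t',z_i)\ge G_{j-1}(t')-\epsilon/2 .$$
For binding schedules, we apply in turn (4), then (10) at $\theta^{j-1}$, and then the Lipschitz bound on $\dot G_{j-1}$:
$$\begin{aligned}G_j(t')&\ge\mathbb E_{j-1}\big[U(t,z_i)+(t'-t)z_i\big]-\epsilon/2\\&\ge G_{j-1}(t)+(t'-t)\dot G_{j-1}(t)-d\sqrt\epsilon-\epsilon\\&\ge G_{j-1}(t')-d^2/2-d\sqrt\epsilon-\epsilon .\end{aligned}$$
Since $d\sqrt\epsilon\le(d^2+\epsilon)/2$, both cases yield $G_j(t')\ge G_{j-1}(t')-\kappa/m$. All $m$ EVs face the same signal, so these inequalities telescope to $G_{\theta'}(t')\ge G_\theta(t')-\kappa$. Convexity of $G_\theta$ gives (11). ∎

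**Theorem 1.** Let $\epsilon_0:=10^{-4}(1+a)^{-2}$ and $0\le\epsilon\le\epsilon_0$. Every rule that is $\epsilon$-truthful on the test family has, on that family, error
$$\Delta\ge\epsilon_0\min\left\{\frac1N\Big(\frac{\epsilon_0}{\epsilon}\Big)^{\nu},\ \frac1L\right\},\tag{12}$$
where the first term is infinite if $\epsilon=0$.

*Proof:* Let $m:=\lfloor\min\{(\epsilon_0/\epsilon)^\nu,N/(2L)\}\rfloor\ge1$. Choose two disjoint groups $A,B\subset\mathcal N_1$ of $m$ non-designated EVs each. Give group $A$ the parameter $\xi\in[0,1]$ and group $B$ the parameter $\zeta\in[-1,0]$. The number of remaining non-designated EVs is even. Give half of them the parameter $2$ and half the parameter $-2$. Denote this profile by $(\xi,\zeta)$.

*Step 1: The equilibrium.* Set
$$\bar t=\frac{\xi+\zeta}2,\qquad\bar t_-=\min\{\bar t,0\},\qquad\gamma=\frac1{1+2am/N},\qquad\hat\pi=\bar t-\gamma\bar t_- .$$
Note that $\gamma\ge\gamma_0:=1/(1+a)$. The number $\hat\pi$ lies between $0$ and $\bar t$. Hence, at $\pi=\hat\pi$, the EVs with parameter $\pm2$ choose $z=\pm1$, and the two groups choose
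$$\hat z_A=\xi-\hat\pi\in[0,1],\qquad\hat z_B=\zeta-\hat\pi\in[-1,0].$$
The mean of $z$ over all EVs is then $\bar z=(2m/N)\gamma\bar t_-\le0$. The signal
$$\hat v=a(1+\bar z,1-\bar z)+(2\max\{\bar t,0\},0)$$
has $\pi=a\bar z+\max\{\bar t,0\}=\hat\pi$. Its second term is nonzero only if $\bar z=0$, that is, only if the constraint on slot 1 is active. Thus (2) holds, and these schedules form the equilibrium.

The schedule $\hat z_A$ is 1-Lipschitz in $\xi$, and $\hat z_B$ is 1-Lipschitz in $\zeta$. Moreover,
$$\hat z_A=\partial_\xi\Omega,\qquad\hat z_B=\partial_\zeta\Omega,\qquad\text{where }\ \Omega:=\tfrac14(\xi-\zeta)^2+\gamma\bar t_-^{\,2}.\tag{13}$$

*Step 2: Accuracy determines $\dot G$.* Since $\|x_i-\hat x_i\|^2=2(z_i-\hat z_i)^2$, at the profile $(\xi,\zeta)$ we have
$$\frac1m\sum_{i\in A\cup B}\mathbb E(z_i-\hat z_i)^2\le\frac{N\Delta}{2m}.$$
By (10) and Minkowski's inequality,
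$$\mathbb E\big[(z(\xi)-\hat z_A)^2+(z(\zeta)-\hat z_B)^2\big]\le\omega^2,\qquad\omega:=\sqrt{\frac{N\Delta}{2m}}+\sqrt{2\epsilon}.$$
The function $t\mapsto z(t)-(t-\hat\pi)$ is non-increasing, so its absolute value on $[\zeta,\xi]$ is largest at an endpoint. Therefore
$$|\dot G_{(\xi,\zeta)}(t)-(t-\hat\pi)|\le\omega\qquad\text{for }t\in[\zeta,\xi].\tag{14}$$

*Step 3: The common signal.* Let $U_A(\xi,\zeta):=G_{(\xi,\zeta)}(\xi)$ and $U_B(\xi,\zeta):=G_{(\xi,\zeta)}(\zeta)$. For a function $g$ of $(\xi,\zeta)$, put
$$\Box g:=g(1,0)-g(0,0)-g(1,-1)+g(0,-1).$$
Integrating (14) over $[\zeta,\xi]$ gives
$$|U_A-U_B-\gamma(\xi-\zeta)\bar t_-|\le(\xi-\zeta)\omega .$$
The term $\gamma(\xi-\zeta)\bar t_-$ equals $-\gamma/2$ at $(0,-1)$ and vanishes at the other three corners. The values of $\xi-\zeta$ at the corners sum to 4. Hence
$$|\Box U_A-\Box U_B|\ge\gamma/2-4\omega .\tag{15}$$

*Step 4: Truthfulness.* Fix $\zeta\in\{-1,0\}$, and let $d=1/H$ for a positive integer $H$. Apply Lemma 2 to group $A$ in both directions and use (14). For $\xi=0,d,\dots,1-d$, this gives
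$$d\,(\hat z_A(\xi,\zeta)-\omega)-\kappa\le U_A(\xi+d,\zeta)-U_A(\xi,\zeta)\le d\,(\hat z_A(\xi+d,\zeta)+\omega)+\kappa .$$
Sum over $\xi$. Both Riemann sums of $\hat z_A$ are within $d/2$ of its integral, which equals $\Omega(1,\zeta)-\Omega(0,\zeta)$ by (13). Combining the two values of $\zeta$, we obtain
$$|\Box U_A-\Box\Omega|\le2\omega+1/H+2H\kappa .$$
Moving group $B$ along the other two sides of the rectangle gives the same bound for $|\Box U_B-\Box\Omega|$. Together with (15),
$$\gamma_0/2\le8\omega+2/H+4H\kappa .\tag{16}$$

*Step 5: Choice of $H$.* Let $M=m$ for binding schedules and $M=1$ for non-binding schedules. In both cases, $Mm\epsilon\le\epsilon_0$. Take $H=\lceil48M/\gamma_0\rceil\le49M/\gamma_0$. Then
$$\frac2H+4H\kappa\le\frac{6M}H+8Hm\epsilon\le\frac{\gamma_0}8+\frac{392\epsilon_0}{\gamma_0}<0.17\gamma_0 .$$
Also, $8\sqrt{2\epsilon}<0.12\gamma_0$. Thus (16) forces $\sqrt{N\Delta/(2m)}\ge\gamma_0/40$, so that $\Delta\ge12\epsilon_0m/N$. Since $m\ge\frac14\min\{(\epsilon_0/\epsilon)^\nu,N/L\}$, (12) follows. ∎

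**Remark 1.** The proof uses the payment only through the strong concavity of $U$ and the fact that $z(t)$ is non-decreasing and 1-Lipschitz. Theorem 1 therefore remains true if each PC posts any continuous convex tariff common to its population, such as a tiered price. By (6), for rules that respect the coupling constraint, half of (12) also bounds the worst-case expected excess of $\Psi$ from below.

**Corollary 1.** Let $K=k_0I$ with $k_0>0$. Consider any rule that returns a fixed point of the mapping $\mathcal T$ of [1] and the best responses to it. For every $N\ge2L$, this rule fails to be $\epsilon$-truthful on the test family for $\epsilon=10^{-4}(a+k_0+2)^{-2}$, even with binding schedules.

*Proof:* By Appendix II, the rule has error zero for the price matrix $(a+k_0+1)I$. Conditions (3) and (4) do not involve the price matrix. Theorem 1 therefore applies with $a+k_0+1$ in place of $a$, and the right side of (12) is positive. ∎

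## IV. Convergence and Truthfulness Analysis

We now show that both terms in (12) are attained in every game satisfying Assumption 1. We begin with Algorithm 1, under the network conditions of [1].

**Assumption 2.** The step sizes satisfy $\alpha_k\in(0,1)$, $\alpha_k\to0$, and $\sum_k\alpha_k=\infty$. The matrices $W^k=[w_{l,l'}^k]$ are doubly stochastic. Their diagonal entries and their nonzero entries are bounded below by a positive constant. For some $\bar k$, the union of any $\bar k$ consecutive communication graphs is strongly connected.

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $c_1:=V\big(\|C\|(3R+\rho)+\bar F/\rho\big)$.

(a) If all agents are honest, all signals $v_l^k$ converge to a common limit $\tilde v$. The schedules $\tilde x_i=x_i^*(\tilde v)$ satisfy $\sigma(\tilde x)\in\mathcal C$ and $\Psi(\tilde x)-\Psi(\hat x)\le c_1\tau$.

(b) If one agent $i\in\mathcal N_l$ submits an arbitrary sequence $u^k\in\mathbb B(0,R)$ and the others are honest, then
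$$\liminf_{k\to\infty}\frac{\sum_{j\le k}\alpha_jJ_i(u^j,v_l^j)}{\sum_{j\le k}\alpha_j}\ge J_i(\tilde x_i,\tilde v)-\frac{R^2}{2N^2\tau^2},\tag{17}$$
$$\liminf_{k\to\infty}\ \min_uJ_i(u,v_l^k)\ge J_i(\tilde x_i,\tilde v)-\frac{2R^2}{N\tau}.\tag{18}$$

(c) The limit rule has error at most $2c_1\tau$. It is $R^2/(2N^2\tau^2)$-truthful with binding schedules and $2R^2/(N\tau)$-truthful with non-binding schedules.

*Proof:* A gradient step of length $\eta$ on a $\tau$-strongly convex function with $1/\eta$-Lipschitz gradient is a contraction with factor $1-\eta\tau$. This applies to $v\mapsto v-\eta(s_r(v)+\tau v)$. Since $\|\sigma_l^k\|\le R$, the bracket in (8) has norm at most $(1-\eta\tau)\|v_l^k\|$ plus a constant. By induction, the signals are bounded for all submissions.

It follows that $v_l^{k+1}=\sum_{l'}w_{l,l'}^kv_{l'}^k+O(\alpha_k)$. Under Assumption 2, all entries of $W^k\cdots W^j$ are within $c\varrho^{k-j}$ of $1/L$, for some $c>0$ and $\varrho\in(0,1)$ [15]. With $\bar v^k:=\frac1L\sum_lv_l^k$, we get
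$$\|v_l^k-\bar v^k\|=O\Big(\varrho^k+\sum_{j<k}\varrho^{k-j}\alpha_j\Big)\to0 .\tag{19}$$

Let $\tilde v$ be the minimizer of $D_r+\frac\tau2\|\cdot\|^2$. In this function, replace the term $-\frac1N\min_uJ_i(u,v)$ of the deviating agent by $-\frac1Nv^T\tilde x_i$. The gradient still vanishes at $\tilde v$. The gradient step $\mathcal S$ of the modified function is thus a $(1-\eta\tau)$-contraction that fixes $\tilde v$. Averaging (8), and using (19) and Lipschitz continuity, we obtain
$$\bar v^{k+1}=(1-\alpha_k)\bar v^k+\alpha_k\Big[\mathcal S(\bar v^k)+\frac\eta N(u^k-\tilde x_i)+o(1)\Big].$$
With $e_k:=\|\bar v^k-\tilde v\|$ and $d_k:=\|u^k-\tilde x_i\|\le2R$, this yields
$$e_{k+1}\le(1-\eta\tau\alpha_k)e_k+\eta\tau\alpha_k\Big(\frac{d_k}{N\tau}+o(1)\Big).\tag{20}$$
Since $\sum_k\alpha_k=\infty$, iterating and summing (20) give, respectively,
$$\limsup_ke_k\le\frac{\limsup_kd_k}{N\tau},\qquad\sum_{j\le k}\alpha_je_j\le\frac1{N\tau}\sum_{j\le k}\alpha_jd_j+o\Big(\sum_{j\le k}\alpha_j\Big).\tag{21}$$
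If nobody deviates, no term is replaced and (20) holds without $d_k$. Then $v_l^k\to\tilde v$. This convergence argument does not use admissibility of the profile.

For (a), we have $\|\tilde v\|\le\|\hat v^r\|\le V$, because $\hat v^r$ minimizes $D_r$. Put $\tilde s=s_r(\tilde v)\in\mathcal C_r$ and $\tilde\sigma=\sigma(\tilde x)$. Optimality of $\tilde v$ means $\tilde\sigma=\tilde s+\tau\tilde v$. Since $r=\tau V$, we get $\tilde\sigma\in\mathcal C$. Let $\mu=\tilde v-C\tilde s\in\mathrm N_{\mathcal C_r}(\tilde s)$. The best-response property and convexity give
$$\begin{aligned}\Psi(\tilde x)-\Psi(\hat x^r)&\le(\tilde v-C\tilde\sigma)^T(\hat\sigma^r-\tilde\sigma)\\&=(\mu-\tau C\tilde v)^T(\hat\sigma^r-\tilde s)-\tau(\tilde v-C\tilde\sigma)^T\tilde v\\&\le\tau V\|C\|(3R+r).\end{aligned}$$
Lemma 1 completes the proof of (a).

For (b), strong convexity shows that, for all $v$ and all $u\in\mathbb B(0,R)$,
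$$J_i(u,v)\ge J_i(\tilde x_i,\tilde v)+\tfrac12\|u-\tilde x_i\|^2-R\|v-\tilde v\| .\tag{22}$$
Combining (19), (22), and the first part of (21) gives (18). The second part of (21) gives (17), because
$$\frac{d^2}2-\frac{Rd}{N\tau}\ge-\frac{R^2}{2N^2\tau^2}\qquad\text{for all }d.\tag{23}$$

For (c), the error bound follows from (a) and (6), and (3) holds with $\epsilon=0$. If agent $i$ imitates another type, its submissions and the signals converge to some $u'$ and $v'$. By (21), $\|v'-\tilde v\|\le\|u'-\tilde x_i\|/(N\tau)\le2R/(N\tau)$. Now (22) and (23) give (4) and (5) with the stated constants. ∎

**Remark 2.** Part (b) covers deviations that adapt to the history of signals. The ratio in (17) is the expected cost when one of the first $k$ rounds is drawn afterwards, with probability proportional to $\alpha_j$, and made binding. The gain is quadratic in $1/(N\tau)$ because the agent must distort its own schedule to move the signal.

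For the second term of (12), we compute the signal of each population from the other populations only. The idea of pricing agents from the reports of others appears in [16], [17]. We combine it with the exponential mechanism [18] and the bound on Gibbs averages from [19], whose short proof we include.

**Theorem 3.** Let Assumption 1 hold and let $T=2RV/L$. Draw $v_l$ from the density $g_l$ on $\mathbb B(0,V)$ proportional to $\exp(-(D_0-\phi_l/L)/T)$, and assign best responses. This rule is $0$-truthful with non-binding schedules, and its error is at most $11nRV/L$.

*Proof:* The function $D_0-\phi_l/L$ does not depend on the types in population $l$. Hence (5) holds with $\epsilon=0$.

Let $g$ be the density on $\mathbb B(0,V)$ proportional to $\exp(-D_0/T)$. As $\phi_l$ is $R$-Lipschitz, $\phi_l/(LT)$ varies by at most 1 on the ball. Thus $g_l\le\mathrm e\,g$ for all $l$.

Take an equilibrium signal $\hat v\in\mathbb B(0,V)$ from Lemma 1. In (7), use $s=\hat\sigma$ and the inequality $\min_uJ_i(u,v)\le J_i(\hat x_i,v)-\frac12\|x_i^*(v)-\hat x_i\|^2$. This gives
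$$D_0(v)\ge-\Psi(\hat x)+\frac1{2N}\sum_i\|x_i^*(v)-\hat x_i\|^2,$$
with equality at $\hat v$. The error at this profile is therefore at most $2\mathrm e\int gE$, where $E:=D_0-D_0(\hat v)$.

For $y\ge1$, let $Z(y):=\int_{\mathbb B(0,V)}\exp(-yE/T)$. The map $v\mapsto\hat v+(v-\hat v)/y$ sends the ball into itself, and convexity gives $yE(\hat v+(v-\hat v)/y)\le E(v)$. Hence $Z(y)\ge y^{-n}Z(1)$. Taking the right derivative of the logarithm at $y=1$ yields $\int gE\le nT$. The error is thus at most $4\mathrm e\,nRV/L\le11nRV/L$. ∎

**Corollary 2.** Under Assumption 1, for every $\epsilon\ge0$ there is an $\epsilon$-truthful rule with error
$$O\big(\min\{1/(N\epsilon^\nu),\,1/L\}\big),$$
where the constant depends only on $n,R,F,\rho,\|C\|$. For the public data of Section III and $\epsilon\le\epsilon_0$, this order is optimal. For those data, the optimal orders are as follows.

| | Binding schedules | Non-binding schedules |
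|---|---|---|
| Error at gain $\epsilon\le\epsilon_0$ | $\min\{1/(N\sqrt\epsilon),1/L\}$ | $\min\{1/(N\epsilon),1/L\}$ |
| Error at gain $1/N\le\epsilon_0$ | $\min\{N^{-1/2},1/L\}$ | $1/L$ |
| Least value of $\max\{\epsilon,\Delta\}$ | $\min\{N^{-2/3},1/L\}$ | $\min\{N^{-1/2},1/L\}$ |

*Proof:* For $\epsilon>0$, take $\tau=R/(N\sqrt{2\epsilon})$ for binding schedules and $\tau=2R^2/(N\epsilon)$ for non-binding schedules. If $\tau\le\rho/(2V)$, apply Theorem 2. Otherwise, best responses to a constant signal are $0$-truthful and have error at most $4R^2\le8R^2V\tau/\rho$. Theorem 3 gives the term $1/L$, and Theorem 1 gives optimality. The last row follows by balancing $\epsilon$ against $1/(N\epsilon^\nu)$. ∎

**Remark 3.** In the last row, additional coordinators do not improve the order until $L$ exceeds $N^{2/3}$ or $N^{1/2}$, respectively. These are worst-case statements over profiles. We do not claim that the constants or their dependence on $n$ are sharp.

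## V. Charging Control of EVs

The rule of Theorem 3 is random and may violate the coupling constraint. For EVs, both drawbacks can be removed. Let $C=aI$ and $\mathcal C=\{\sigma:\sigma\le\bar s\}$, and let all types have the form
$$f_i(x)=q_i\|x\|^2+p_i^Tx,\qquad\mathcal X_i=\{x:\underline x_i\le x\le\overline x_i,\ \mathbf 1^Tx=\beta_i\},\qquad\underline x_i\ge0.\tag{24}$$
This is the charging model of [1], with the fixed part of the price absorbed in $p_i$ and with bounds that may depend on the slot. It contains the test family. The slots are gross substitutes, and we use the lattice structure of prices associated with this property, as in [20].

**Theorem 4.** Consider the model (24) under Assumption 1, and suppose that $r:=n^{3/2}R/L\le\rho/2$. Let $v_l$ be the minimum-norm minimizer of $D_r-\phi_l/L$, or $0$ if no minimizer exists, and assign best responses. This deterministic rule is $0$-truthful with non-binding schedules. It satisfies $\sigma(x)\le\bar s$ at every admissible profile, and its error is at most $(8nR+4\bar F/\rho)\,r$.

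*Proof:* The signal $v_l$ does not depend on the types in population $l$, which proves truthfulness.

Let a superscript $j$ denote the slot. Best responses are unchanged when a multiple of $\mathbf 1$ is added to the signal, and $\mathbf 1^T\mathcal A$ is constant. Furthermore,
$$v\le v'\ \text{ and }\ v^j=v'^j\quad\Longrightarrow\quad x_i^*(v)^j\le x_i^*(v')^j .\tag{25}$$
Indeed, $x_i^*(v)$ is the projection of $(y\mathbf 1-p_i-v)/(2q_i)$ onto the box, for some scalar multiplier $y$. Let $y'$ be a multiplier for $v'$. If $y'\ge y$, then (25) is immediate. If $y'<y$, then $x_i^*(v')\le x_i^*(v)$, and equal sums force equality.

Fix an admissible profile and put $b=r/n$. Loads are non-negative, so the profile remains admissible when population $l$ is replaced by agents with $\mathcal X_i=\{0\}$ and $f_i(0)=0$. By Lemma 1, the minimizer $v_l$ exists. It satisfies
$$\mathcal A(v_l)-s_r(v_l)=\chi:=\mathcal A_l(v_l)/L,\qquad\|\chi\|_1\le\sqrt nR/L=b .$$

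We first bound $\delta:=\mathcal A(v_l)-\hat\sigma^r$. Let $S$ be the set of slots in which $v_l$ exceeds $\hat v^r$, and let $v$ be the componentwise minimum of these two signals. By (25), $\mathcal A(v)\le\mathcal A(v_l)$ outside $S$ and $\mathcal A(v)\le\hat\sigma^r$ on $S$. Since total demand is constant,
$$\sum_{j\in S}\mathcal A(v_l)^j\le\sum_{j\in S}\mathcal A(v)^j\le\sum_{j\in S}(\hat\sigma^r)^j .$$
Thus $\sum_{j\in S}\delta^j\le0\le\sum_{j\notin S}\delta^j$. Because $s_r(v)^j=\min\{v^j/a,\bar s^j-r\}$, the vector $\delta-\chi=s_r(v_l)-s_r(\hat v^r)$ is non-negative on $S$ and non-positive elsewhere. Therefore
$$\|\delta-\chi\|_1=\sum_{j\in S}(\delta-\chi)^j-\sum_{j\notin S}(\delta-\chi)^j\le\|\chi\|_1 .$$
Hence $\|\delta\|_1\le2b$. As $\mathbf 1^T\delta=0$, we conclude that
$$\|\mathcal A(v)-\hat\sigma^r\|_\infty\le b\qquad\text{for all }v\in Q:=\{\hat v^r,v_1,\dots,v_L\}.\tag{26}$$

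Next, we control the demand when different populations receive different signals. Fix a slot $j$. Let $v^+$ and $v^-$ be the componentwise maximum and minimum of the vectors $v-v^j\mathbf 1$ for $v\in Q$. By (25),
$$x_i^*(v^-)^j\le x_i^*(v)^j\le x_i^*(v^+)^j\qquad\text{for all }i\text{ and all }v\in Q.\tag{27}$$
In every other slot $j'$, the vector $v^+$ agrees with one of the shifted vectors that it dominates. So (25) and (26) give $\mathcal A(v^+)^{j'}\ge(\hat\sigma^r)^{j'}-b$. Using the constant total demand, and arguing symmetrically for $v^-$, we obtain
$$\mathcal A(v^+)^j\le(\hat\sigma^r)^j+r,\qquad\mathcal A(v^-)^j\ge(\hat\sigma^r)^j-r.\tag{28}$$

By (27) and (28), $\sigma(x)^j\le(\hat\sigma^r)^j+r\le\bar s^j$, which proves feasibility. They also give $\frac1N\sum_i|x_i^j-(\hat x_i^r)^j|\le2r$ in every slot, so $\frac1N\sum_i\|x_i-\hat x_i^r\|^2\le4nRr$. Lemma 1 gives $\frac1N\sum_i\|\hat x_i^r-\hat x_i\|^2\le2r\bar F/\rho$. The error is at most twice the sum of these two bounds. ∎

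Thus, for EVs, whenever $\min\{1/(N\epsilon^\nu),1/L\}$ is below a constant depending on the public data, Theorem 2 or Theorem 4 attains this order deterministically and within the line constraints.

## Appendix I: Tightened Coupling Constraint

Here we prove Lemma 1. The set $\mathcal C_r$ is closed and convex, and it contains $\mathbb B(\sigma(x^\circ),\rho/2)$. By Slater's condition, there is $\mu\in\mathrm N_{\mathcal C_r}(\hat\sigma^r)$ such that $\hat x^r$ minimizes $\Psi(x)+\mu^T\sigma(x)$. Then $\hat v^r=C\hat\sigma^r+\mu$ is an equilibrium signal. Since $0\le\Psi\le\bar F$ on $\prod_i\mathcal X_i$,
$$\bar F\ge\Psi(x^\circ)-\Psi(\hat x^r)\ge\mu^T(\hat\sigma^r-\sigma(x^\circ))\ge\rho\|\mu\|/2 .$$
This gives $\|\hat v^r\|\le V$.

The point $(1-r/\rho)\hat x+(r/\rho)x^\circ$ has its aggregate in $\mathcal C_r$. By convexity, its value of $\Psi$ is at most $\Psi(\hat x)+r\bar F/\rho$, which bounds $\Psi(\hat x^r)$. Finally, (6) holds because $\Psi$ is $1/N$-strongly convex and $\hat x$ minimizes it over the feasible set. ∎

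## Appendix II: Fixed Points and $\epsilon$-Nash Equilibria with a Frozen Control Vector

In [1], [2], a pair $(\sigma,\lambda)$ with signal $v=C\sigma+K\lambda$ is a fixed point of $\mathcal T$ exactly when
$$\sigma=\mathcal A(v)=\arg\min_{s\in\mathcal C}\Big(\tfrac12s^Ts+(K(\sigma-\lambda))^Ts\Big).$$
The optimality condition of this problem is $K(\lambda-\sigma)-\sigma\in\mathrm N_{\mathcal C}(\sigma)$, that is,
$$v-(C+K+I)\sigma\in\mathrm N_{\mathcal C}(\sigma).$$
By (2), the best responses form the equilibrium for the price matrix $C+K+I$. Reference [1] takes $\mathcal C$ to be compact and contained in the set of attainable aggregates. This set is the same throughout the test family, and intersecting $\mathcal C$ with it does not change the minimizer of $\Psi$. Corollary 1 therefore holds under that convention as well.

In Definition 1 of [1], a deviation from $x_i$ to $u$ keeps $\lambda$ fixed and costs
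$$J_i(u,v)+\tfrac1N(u-x_i)^TCu .$$
With $c=\|C\|R/N$, the extra term is at most $c\|u-x_i\|$ in absolute value. Let $g=J_i(x_i,v)-\min_uJ_i(u,v)$, so that $\|x_i-x_i^*(v)\|\le\sqrt{2g}$.

If $x$ is an $\epsilon$-Nash equilibrium in this sense, the deviation $u=x_i^*(v)$ gives $g\le\epsilon+c\sqrt{2g}$, and hence $g\le2\epsilon+2c^2$. Conversely, a deviation at distance $d$ from $x_i^*(v)$ gains at most
$$g-\tfrac12d^2+c\big(d+\sqrt{2g}\big)\le2g+c^2 .$$
This is the equivalence with (3) stated in Section II. In particular, exact best responses leave a gain of only $O(N^{-2})$ when $\lambda$ is frozen. The constant gain in Corollary 1 comes from moving the control vector.
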